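# A Short Proof of the Convergence Bound for Trajectory-Informed Zeroth-Order Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The ZoRD algorithm of Shu et al. (2023) minimizes a black-box function by projected gradient descent on a Gaussian process (GP) posterior mean. Its convergence theorem has two cases, according to whether a contraction factor $r$ of the posterior covariance satisfies $r<1$ or $r=1$. The published proof passes through two other theorems and nine lemmas. We prove the same statement, with the same constants, from one Schur complement and one Gaussian tail bound. The Schur complement shows that observation noise forces $r=1$, and the tail bound shows that the first iteration already satisfies the inequality for that case. One further identity gives a stronger result, which bounds the average over the whole trajectory and allows contraction over a finite horizon.

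## 1 Introduction

Zeroth-order (ZO) optimization minimizes a function from its values alone. When evaluations are expensive, it is attractive to estimate derivatives from those already made. The ZoRD algorithm (Shu et al., 2023) does this by differentiating a GP posterior mean, and it takes several projected gradient steps between consecutive queries. Its main guarantee (their Thm. 3) bounds the stationarity measure of the best iteration by an optimization term plus an estimation term. The latter depends on the worst-case factor $r$ by which one query shrinks the uncertainty about the derivative.

The published proof combines a chi-square concentration theorem, a feature-space representation of the posterior, rank-one inverse updates, and a descent analysis of two gradient mappings. This raises a first question: *How much of this does the theorem need?* We show that all four can be omitted. After $t$ noisy queries, at least a fraction $\sigma^2/(\sigma^2+t)$ of the prior covariance remains, so geometric decay is impossible and $r=1$ (Sec. 3.1). For $r=1$, the bound follows from the prior distribution of the derivative at the initial input (Sec. 3.2).

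That argument exploits both the minimum over iterations and the fact that $r$ is defined over all times. A second question is therefore: *Is there still a short proof when these features are removed?* There is. A single sum-of-squares identity bounds the average over all iterates in terms of the posterior covariances met during the run, whatever their rate of decay (Sec. 3.2). Neither proof uses a result of Shu et al. (2023). Earlier work is discussed in Appx. A.

## 2 Preliminaries

### 2.1 Problem Setup

We use the setting of Shu et al. (2023), writing $\|\cdot\|$ for the Euclidean and spectral norms. The domain $\mathcal X\subset\mathbb R^d$ is closed and convex. Its Euclidean projection $\mathcal P$ satisfies the usual optimality condition

$$\langle v-\mathcal P(v),\,z-\mathcal P(v)\rangle\le0\qquad(v\in\mathbb R^d,\ z\in\mathcal X).\tag{1}$$

The objective is $f\sim\mathcal{GP}(0,k)$, with differentiable paths and a minimizer $x^*\in\mathcal X$. For all $x\in\mathcal X$,

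$$k(x,x)\le1,\qquad\|\Sigma_0(x)\|\le\kappa^2,\qquad\text{where }\Sigma_0(x)\triangleq\partial_z\partial_{z'}k(z,z')\big|_{z=z'=x}.$$

A query at $x$ returns $f(x)$ plus independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma>0$.

We also assume that $\|\nabla f\|\le L_c$ on $\mathcal X$ and that $\nabla f$ is $L_s$-Lipschitz. As in the original proof, these are conditions on the realized path, while probabilities refer to the GP prior and the noise. Thus each bound below holds on an event of the stated probability, for every path meeting these conditions.

### 2.2 ZO Optimization with ZoRD

Suppose that $x_1,\dots,x_t$ have been queried, with observations $\boldsymbol y_t\in\mathbb R^t$. Let $K_t\triangleq[k(x_i,x_j)]_{i,j\le t}$, and let $C_t(x)$ be the $t\times d$ matrix whose $i$-th row is $\partial_zk(z,x_i)^\top|_{z=x}$. Set $\nabla\mu_0\triangleq0$ and

$$\begin{aligned}
\nabla\mu_t(x)&\triangleq C_t(x)^\top(K_t+\sigma^2I)^{-1}\boldsymbol y_t,\\
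\Sigma_t(x)&\triangleq\Sigma_0(x)-C_t(x)^\top(K_t+\sigma^2I)^{-1}C_t(x).
\end{aligned}\tag{2}$$

Shu et al. write $\partial\sigma_t^2(x)$ for $\Sigma_t(x)$.

For fixed inputs, $\nabla f(x)$ is a limit of difference quotients. It is therefore jointly Gaussian with $(f(x_i))_{i\le t}$, with covariance blocks $\Sigma_0(x)$, $C_t(x)$ and $K_t$. Gaussian conditioning shows that its posterior is $\mathcal N(\nabla\mu_t(x),\Sigma_t(x))$ (Rasmussen and Williams, 2006). Choosing each query as a function of earlier observations leaves the likelihood, and hence this posterior, unchanged.

Given a fixed $x_0\in\mathcal X$, a learning rate $\eta>0$ and an integer $V\ge1$, iteration $t\ge1$ of ZoRD computes

$$x_{t,0}=x_{t-1},\qquad x_{t,\tau+1}=\mathcal P\big(x_{t,\tau}-\eta\nabla\mu_{t-1}(x_{t,\tau})\big)\quad(0\le\tau<V),\tag{3}$$

and then queries $x_t\triangleq x_{t,V}$. Stationarity is measured by

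$$G(x)\triangleq\big(x-\mathcal P(x-\eta\nabla f(x))\big)/\eta,\qquad G_{t,\tau}\triangleq G(x_{t,\tau}).$$

For a horizon $T\ge1$ and $\delta\in(0,1)$, the two parameters of the convergence theorem are

$$r\triangleq\sup_{x\in\mathcal X,\ t\ge1}\sqrt{\frac{\|\Sigma_t(x)\|}{\|\Sigma_{t-1}(x)\|}},\qquad\alpha\triangleq\kappa\sqrt{d+2(\sqrt d+1)\ln(VT/\delta)}.\tag{4}$$

The ratio is taken at inputs with $\Sigma_0(x)\ne0$, and the definition presupposes that there is one.

## 3 Theoretical Analysis

### 3.1 Derivative Estimation Error

Write $e_{t,\tau}\triangleq\nabla f(x_{t,\tau})-\nabla\mu_{t-1}(x_{t,\tau})$ for the estimation error, and $s_t\triangleq\max_{\tau<V}\|\Sigma_{t-1}(x_{t,\tau})\|/\kappa^2$ for the normalized uncertainty in iteration $t$. We need an upper bound on the error (proof in Appx. B.1) and a lower bound on the covariance (proof in Appx. B.2).

**Lemma 1** (Estimation Error). *With probability at least $1-\delta$, we have $\|e_{t,\tau}\|^2\le2\alpha^2s_t$ for all $1\le t\le T$ and $0\le\tau<V$.*

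**Lemma 2** (Noise Floor). *For any queries, any $x\in\mathcal X$ and any $t\ge1$,*

$$\Sigma_t(x)\succeq\frac{\sigma^2}{\sigma^2+t}\,\Sigma_0(x).$$

*Moreover, $r=1$.*

### 3.2 Convergence Analysis

Define the optimization term and the estimation term by

$$A\triangleq\frac{2[f(x_0)-f(x^*)]}{\eta TV},\qquad
B(\rho)\triangleq\begin{cases}\dfrac{2\alpha^2\rho^2}{T(1-\rho^2)}+\dfrac{(2L_c+1/\eta)\alpha\rho}{T(1-\rho)},&\rho<1,\\[2ex]2\alpha^2+(2L_c+1/\eta)\alpha,&\rho=1.\end{cases}$$

**Theorem 1** (Convergence Bound; Thm. 3 of Shu et al., 2023). *Let $\eta\le1/L_s$. With probability at least $1-\delta$,*

$$\min_{t\le T}\frac1V\sum_{\tau=0}^{V-1}\|G_{t,\tau}\|^2\le A+B(r).$$

Our proof (Appx. B.3) bounds the left side by $2\alpha^2$ alone, without using $L_c$, $L_s$ or the restriction on $\eta$. It also shows how the theorem should be read. The case $r<1$ never occurs, so Thm. 1 does not yield an $\mathcal O(1/T)$ rate.

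To control every iteration, and to benefit from whatever decay the covariance does have, we add one deterministic inequality (proof in Appx. B.4).

**Lemma 3** (One Inexact Step). *Let $\eta\le1/L_s$, $x\in\mathcal X$, $g\in\mathbb R^d$ and $x^+\triangleq\mathcal P(x-\eta g)$. Then*

$$\|G(x)\|^2\le\frac2\eta\big[f(x)-f(x^+)\big]+\|\nabla f(x)-g\|^2.$$

Summing Lemma 3 gives the following result (proof in Appx. B.5), whose proof does not use Lemma 2.

**Theorem 2** (Bound Along the Trajectory). *Let $\eta\le1/L_s$ and $M\triangleq\frac1{TV}\sum_{t=1}^T\sum_{\tau=0}^{V-1}\|G_{t,\tau}\|^2$. With probability at least $1-\delta$, both of the following hold.*

*(a) $M\le A+\frac{2\alpha^2}T\sum_{t=1}^Ts_t$.*

*(b) $M\le A+B(\rho)$ for every $\rho\in[1/2,1]$ such that $s_t\le\rho^{2(t-1)}$ for all $t\le T$.*

A minimum is at most an average, so taking $\rho=r=1$ recovers Thm. 1. Thm. 2 also covers two other readings of the original statement.

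**Contraction over a Finite Horizon.** Let $\rho$ be defined like $r$ in (4), but only over $t\le T$. Then $s_t\le\rho^{2(t-1)}$. Part (b) gives the original bound whenever $\rho\ge1/2$, and part (a) gives $M\le A+2\alpha^2/[T(1-\rho^2)]$ for every $\rho<1$. Some lower restriction on $\rho$ in (b) is necessary (Appx. C.2).

**One Additional Initial Query.** The original proof assigns iteration $t$ the error bound for $t$ observations, although (3) uses only $t-1$. That indexing is correct if $x_0$ is queried beforehand. The proof of (a) applies unchanged to this variant, now with $s_t\le\rho^{2t}$. It gives $M\le A+2\alpha^2\rho^2/[T(1-\rho^2)]$ for every $\rho<1$, and $M\le A+2\alpha^2$ for $\rho=1$. These are the original bounds with the terms involving $2L_c+1/\eta$ removed.

## 4 Conclusion

The convergence theorem for ZoRD follows from a Gaussian tail bound and the fact that noisy queries cannot shrink a posterior covariance geometrically. One further identity extends it to the whole trajectory and to any rate of covariance decay.

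## Appendix A Related Work

The algorithm and the statement of Thm. 1 are due to Shu et al. (2023), whose proof is the only earlier one we know of. The same covariance ratio appears in their federated extension (Shu et al., 2023b).

Wu et al. (2023) analyze a related method that spends a batch of queries on each derivative. They sum an inexact descent inequality and bound its errors by posterior covariances, and our Thm. 2 follows this pattern. The work closest to Lemma 2 is that of von Rohr et al. (2026). They observe that the ZoRD guarantee needs uniform contraction and retains an error term when the factor is one. They also give a lower bound of order $1/t$ on derivative uncertainty for the squared exponential kernel (their Lemma 17). For function values, the variance floor $\sigma^2/(\sigma^2+t)$ is known (see, e.g., Takeno et al., 2025). Lemma 2 is the corresponding statement for derivatives under any admissible kernel. We have not seen it used to prove Thm. 1.

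Lemma 1 is the usual Chernoff argument. Lemma 3 is a projected form of a standard unconstrained inequality (e.g., von Rohr et al., 2026, Eq. (24)). Inequality (5) below is standard (Ghadimi et al., 2016), as is the comparison of an inexact step with the exact step from the same input (Reddi et al., 2016; Li and Li, 2018). We claim no novelty for these tools.

## Appendix B Proofs

Appx. B.1–B.3 form the complete proof of Thm. 1.

### B.1 Proof of Lemma 1

Let $\xi\sim\mathcal N(0,I_d)$ and $\ell\triangleq\ln(VT/\delta)>0$. We have $\mathbb E\exp(\|\xi\|^2/4)=2^{d/2}$ and $2\alpha^2/\kappa^2\ge2d+4\ell$. By Markov's inequality,

$$\mathbb P\big(\kappa^2\|\xi\|^2>2\alpha^2\big)\le2^{d/2}\exp(-d/2-\ell)\le\frac\delta{VT}.$$

Given the first $t-1$ observations, $x_{t,\tau}$ and $s_t$ are fixed, and $e_{t,\tau}$ has the law of $\Sigma_{t-1}(x_{t,\tau})^{1/2}\xi$. The squared norm of this vector is at most $s_t\kappa^2\|\xi\|^2$. Each of the $VT$ claimed inequalities thus fails with probability at most $\delta/(VT)$, and a union bound finishes the proof. $\square$

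### B.2 Proof of Lemma 2

Since $\operatorname{tr}K_t\le t$, we have $K_t\preceq tI$. Equivalently, $K_t\preceq\theta(K_t+\sigma^2I)$ with $\theta\triangleq t/(\sigma^2+t)$. Omitting the argument $x$,

$$\begin{pmatrix}\Sigma_0&C_t^\top\\C_t&\theta(K_t+\sigma^2I)\end{pmatrix}\succeq\begin{pmatrix}\Sigma_0&C_t^\top\\C_t&K_t\end{pmatrix}\succeq0,$$

because the middle matrix is a covariance matrix for every list of inputs. By (2), the Schur complement of the lower right block of the first matrix is $\Sigma_0-\theta^{-1}(\Sigma_0-\Sigma_t)$. It is positive semidefinite, so $\Sigma_t\succeq(1-\theta)\Sigma_0$, as claimed.

At an input with $\Sigma_0\ne0$, multiplying the ratios in (4) gives

$$r^{2t}\ge\frac{\|\Sigma_t\|}{\|\Sigma_0\|}\ge\frac{\sigma^2}{\sigma^2+t}\qquad\text{for all }t\ge1,$$

which forces $r\ge1$. Further conditioning cannot increase a Gaussian covariance, so $r\le1$ as well. $\square$

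### B.3 Proof of Theorem 1

For $x\in\mathcal X$, applying (1) with $v=x-\eta\nabla f(x)$ and $z=x$ gives

$$\langle\nabla f(x)-G(x),\,G(x)\rangle\ge0.\tag{5}$$

Hence $\|G(x)\|\le\|\nabla f(x)\|$ by the Cauchy–Schwarz inequality. Since $\nabla\mu_0=0$ and $s_1\le1$, on the event of Lemma 1 we have

$$\|G_{1,\tau}\|^2\le\|\nabla f(x_{1,\tau})\|^2=\|e_{1,\tau}\|^2\le2\alpha^2\qquad(0\le\tau<V).$$

The term $t=1$ of the minimum is therefore at most $2\alpha^2\le A+B(1)$, and $r=1$ by Lemma 2. $\square$

### B.4 Proof of Lemma 3

Write $a\triangleq\nabla f(x)$, $G\triangleq G(x)$ and $u\triangleq(x-x^+)/\eta$. Smoothness and $\eta L_s\le1$ give $f(x^+)\le f(x)-\eta\langle a,u\rangle+\frac\eta2\|u\|^2$. Therefore

$$\begin{aligned}
\frac2\eta\big[f(x)-f(x^+)\big]+\|a-g\|^2-\|G\|^2
&\ge2\langle a,u\rangle-\|u\|^2+\|a-g\|^2-\|G\|^2\\
&=2\langle a-G,G\rangle+2\langle g-u,u-G\rangle+\|a-g+u-G\|^2,
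\end{aligned}$$

where the equality follows by expanding. All three terms are nonnegative. The first is covered by (5), the second by (1) with $v=x-\eta g$ and $z=x-\eta G\in\mathcal X$, and the third is a square. $\square$

### B.5 Proof of Theorem 2

Sum Lemma 3 over the $TV$ steps in (3). The function values telescope and $f(x_T)\ge f(x^*)$, so

$$M\le A+\frac1{TV}\sum_{t=1}^T\sum_{\tau=0}^{V-1}\|e_{t,\tau}\|^2.\tag{6}$$

On the event of Lemma 1, this gives (a), and hence (b) for $\rho=1$.

Now let $1/2\le\rho<1$. The iterations $t\ge2$ contribute at most $\frac{2\alpha^2}T\sum_{j\ge1}\rho^{2j}$ to (6), which is the first term of $B(\rho)$. For $t=1$, the norm of $e_{1,\tau}=\nabla f(x_{1,\tau})$ is at most both $L_c$ and $\sqrt2\alpha$. This iteration thus contributes at most $\sqrt2L_c\alpha/T$. Since $\rho/(1-\rho)\ge1$, that is at most the second term of $B(\rho)$. $\square$

## Appendix C Discussions

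### C.1 This Proof vs. the Original Proof

The original argument (Shu et al., 2023, Eqs. (9)–(55)) tracks the covariance one query at a time. Lemma 2 treats all queries at once, which reveals that only one case needs proof. The original argument also proves descent for the estimated gradient mapping and then converts to the true one. Lemma 3 bounds the true mapping directly, and Thm. 1 needs no descent at all.

Our proofs also avoid two unjustified steps in that argument. Its Eq. (48) bounds the error of $\nabla\mu_{t-1}$ with $r^t$, where its Thm. 2 supplies $r^{t-1}$. Its Eq. (51) applies an inequality between norms, Eq. (50), to their squares.

Using only the first iteration loses nothing for the standard kernels. If $k(z,z')=h(z-z')$, then $h$ is even and $\nabla h(0)=0$. Whenever all queries equal $x_0$, we get $C_t(x_0)=0$ and so $\nabla\mu_t(x_0)=0$. By induction, (3) never leaves $x_0$, and the left side of Thm. 1 equals $\|G(x_0)\|^2$ for every $T$. This observation concerns the algorithm as analyzed, which starts without data. It makes no claim about the published experiments.

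### C.2 Finite vs. Infinite Horizon

If the supremum in (4) is restricted to $t\le T$, the inequality of Thm. 1 can fail when the resulting factor $\rho$ is small. Take $\mathcal X=[0,1]$ and $k(z,z')=zz'$, so that $f(z)=wz$ with $w\sim\mathcal N(0,1)$. Let

$$x_0=\eta=\kappa=L_s=T=1,\qquad L_c=2,\qquad V=8,\qquad\delta=0.1.$$

Then $x_1=1$, and (2) gives $\rho^2=\sigma^2/(1+\sigma^2)$. The event $1\le w\le2$ has probability greater than $0.13$. On it, the path conditions hold, every $G_{1,\tau}$ equals $1$, and $A\le1/2$. Since $B(\rho)\to0$ as $\sigma\to0$, the inequality fails on this event for small $\sigma$. Hence Thm. 2(b) cannot be extended to all $\rho\in(0,1]$.
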